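# Exact Error Tolerances for the Strong Convergence of an Inexact Three-Operator Splitting Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zong, Tang and Cho proved that the inexact three-operator splitting algorithm converges strongly under uniform monotonicity when its errors are summable. We determine how far summability can be weakened when only bounds $\varepsilon_k$ on the error norms are known. Let the problem be solvable, let the stepsize be less than four times the cocoercivity constant, and let the relaxation parameters stay in a compact subinterval of their open admissible range. If one of the three operators is strongly monotone, strong convergence of the resolvent outputs is guaranteed in every Hilbert space if and only if $\sum_{k<n}\varepsilon_k(n-k)^{-1/4}\to0$. If one of the two set-valued operators is only uniformly monotone on bounded sets, $\varepsilon_k=o(k^{-3/4})$ suffices, and this is optimal among nonincreasing bounds. For convex minimization with one strongly convex term, we obtain a weaker necessary and sufficient condition, which all square-summable errors satisfy.

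**Keywords:** three-operator splitting; nonsummable errors; strong convergence; Douglas–Rachford splitting

**AMS Subject Classification:** 47H05; 47J25; 65K15; 90C25

## 1. Introduction

Splitting algorithms solve structured inclusions and optimization problems by evaluating one operator at a time. The three-operator algorithm of Davis and Yin [1], which contains the forward-backward and Douglas–Rachford algorithms, addresses the problem

$$\text{find } x\in H \text{ such that } 0\in Ax+Bx+Cx. \tag{1}$$

Here $A$ and $B$ are maximally monotone on a real Hilbert space $H$, and $C$ is $\beta$-cocoercive. The choice $A=\partial g$, $B=\partial h$, $C=\nabla f$ corresponds to

$$\min_{x\in H} f(x)+g(x)+h(x), \tag{2}$$

where $g,h$ are proper, lower semicontinuous and convex, and $f$ is convex with a $1/\beta$-Lipschitz gradient.

Following the error model of Rockafellar [2] and Combettes [3], Zong, Tang and Cho [4] allowed errors in all three evaluations (Algorithm 1). For stepsizes $\gamma<2\beta$ and summable errors, their Theorem 1 gives weak convergence of $\{z^k\}$. If the relaxation parameters are bounded away from zero and $A$ or $B$ is uniformly monotone on bounded sets, it also gives strong convergence of $\{x_A^k\}$ and $\{x_B^k\}$. The stepsize range of the exact algorithm was later enlarged to $\gamma<4\beta$ by Dao and Phan [5] and by Aragón-Artacho and Torregrosa-Belén [6]. Alves, Lorenz and Naldi [7] developed a variant with a relative error test.

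Nonsummable errors have been treated in related settings. Bravo, Cominetti and Pavez-Signé [8] estimated the fixed point residual of inexact Krasnosel'skiĭ–Mann iterations. Schmidt, Le Roux and Bach [9] studied proximal gradient methods, and Rasch and Chambolle [10] studied primal-dual methods. Boikanyo and Moroşanu [11] obtained strong convergence for a regularized proximal point algorithm, and Le, Mordukhovich and Théra [12] obtained approximate solutions from inexact proximal point and Tseng algorithms.

To our knowledge, the exact tolerance for strong convergence of Algorithm 1 has not been determined. The difficulty is that strong monotonicity does not make its fixed point operator a contraction. Nonsummable errors can drive $\{z^k\}$ to infinity, so Fejér-type arguments are unavailable.

We show that the resolvent outputs can converge nevertheless. Suppose that (1) is solvable, $\gamma<4\beta$, the relaxation parameters lie in a compact subinterval of $(0,2-\gamma/(2\beta))$, and

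$$\|e_A^k\|+\|e_B^k\|+\|e_C^k\|\le\varepsilon_k. \tag{3}$$

Nothing is assumed about the directions of the errors. Our results are as follows.

- If one operator is strongly monotone, the exact condition is $\sum_{k<n}\varepsilon_k(n-k)^{-1/4}\to0$. It holds throughout $\ell^p$ precisely when $p<4/3$.
- If $A$ or $B$ is uniformly monotone on bounded sets, it suffices that $\varepsilon_k$ be a summable term plus $o(k^{-3/4})$. Here $o$ cannot be replaced by $O$.
- For (2) with one strongly convex term, the exact condition is $V_n\to0$, with $V_n$ defined in (17). It holds throughout $\ell^p$ precisely when $p\le2$.

The examples proving necessity are infinite-dimensional.

Section 2 collects the basic estimates. Section 3 contains the convergence theorems, their converses and the corollaries. Section 4 concludes.

> **Algorithm 1** (inexact three-operator splitting [4]). Given $z^0\in H$, compute for $k=0,1,2,\dots$
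>
> 1. $x_B^k=J_{\gamma B}z^k+e_B^k$;
> 2. $x_A^k=J_{\gamma A}\big(2x_B^k-z^k-\gamma(Cx_B^k+e_C^k)\big)+e_A^k$;
> 3. $z^{k+1}=z^k+\lambda_k(x_A^k-x_B^k)$.

## 2. Preliminaries

Our terminology follows [13]. We write $J_A=(I+A)^{-1}$. An everywhere defined operator is firmly nonexpansive if and only if it is the resolvent of a maximally monotone operator.

**Definition 1.** An operator $A$ is *uniformly monotone* on $D\subset\operatorname{dom}A$ if there is a nondecreasing function $\phi$, vanishing only at $0$, such that $\langle x-x',u-u'\rangle\ge\phi(\|x-x'\|)$ for all $x,x'\in D$, $u\in Ax$, $u'\in Ax'$. It is *$\mu$-strongly monotone* if this holds on $\operatorname{dom}A$ with $\phi(t)=\mu t^2$, where $\mu>0$.

Throughout, we assume that (1) has a solution $x^*$ and that

$$0<\gamma<4\beta,\qquad 0<\lambda_k\le\bar\lambda:=2-\frac{\gamma}{2\beta},\qquad \tau_n:=\sum_{k=0}^{n-1}\nu_k\to\infty,\quad\text{where }\nu_k:=\lambda_k(\bar\lambda-\lambda_k). \tag{4}$$

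The letter $K$ denotes constants that depend only on $\beta$, $\gamma$ and, where it is assumed, the strong monotonicity constant.

Define the Lipschitz continuous operators

$$X=J_{\gamma B},\qquad Y=J_{\gamma A}(2X-I-\gamma CX),\qquad G=X-Y.$$

The Davis–Yin operator is $T=I-G$. With each $z\in H$ we associate

$$x=Xz,\quad y=Yz,\quad u=z-x,\quad c=\gamma Cx,\quad v=2x-z-c-y,\quad d=Gz.$$

Then $u\in\gamma Bx$, $v\in\gamma Ay$ and $d=x-y=u+v+c$. For a second point $z'$ we use primes, write $\Delta z=z'-z$, $\Delta x=x'-x$, and so on, and set

$$\Gamma=\Gamma(z,z'):=\langle\Delta d,\Delta z\rangle .$$

Choose $b^*\in Bx^*$ with $-b^*-Cx^*\in Ax^*$. Put $z^*=x^*+\gamma b^*$ and $R=\|z^0-z^*\|$. Then $Xz^*=Yz^*=x^*$ and $Gz^*=0$.

The first two lemmas are forms of the averagedness estimates in [1,5,6].

**Lemma 1.** *For all $z,z'\in H$,*

$$\Gamma\ge\frac{\bar\lambda}{2}\|\Delta d\|^2+\langle\Delta x,\Delta u\rangle+\langle\Delta y,\Delta v\rangle+\frac\beta\gamma\Big\|\Delta c-\frac{\gamma}{2\beta}\Delta d\Big\|^2, \tag{5}$$

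*and each term on the right is nonnegative. In particular, $G$ is monotone and $2/\bar\lambda$-Lipschitz, and*

$$\|\Delta d\|+\|\Delta c\|\le K\sqrt\Gamma,\qquad \sqrt\Gamma\le K\|\Delta z\|. \tag{6}$$

*If one of $A,B,C$ is strongly monotone, then also*

$$\|\Delta x\|+\|\Delta y\|\le K\sqrt\Gamma. \tag{7}$$

**Proof.** From $z=d+y+u$ and $d=x-y=u+v+c$ we obtain

$$\Gamma=\|\Delta d\|^2+\langle\Delta x,\Delta u\rangle+\langle\Delta y,\Delta v\rangle+\langle\Delta x,\Delta c\rangle-\langle\Delta d,\Delta c\rangle .$$

Inserting $\langle\Delta x,\Delta c\rangle\ge(\beta/\gamma)\|\Delta c\|^2$ and completing the square gives (5), and (6) follows. If $A$ or $B$ is strongly monotone, (5) bounds $\|\Delta y\|$ or $\|\Delta x\|$ by $K\sqrt\Gamma$. If $C$ is $\mu$-strongly monotone, then $\gamma\mu\|\Delta x\|\le\|\Delta c\|$. Since $\Delta x-\Delta y=\Delta d$, we get (7) in each case. □

**Lemma 2.** *Let $\lambda\in(0,\bar\lambda]$ and $S=I-\lambda G$. Then*

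$$\|Sz'-Sz\|^2\le\|\Delta z\|^2-\frac{2\lambda(\bar\lambda-\lambda)}{\bar\lambda}\,\Gamma\le\|\Delta z\|^2-\lambda(\bar\lambda-\lambda)\|\Delta d\|^2, \tag{8}$$

$$\|GSz\|^2\le\|Gz\|^2-\Big(\frac2\lambda-\frac2{\bar\lambda}\Big)\Gamma(z,Sz). \tag{9}$$

**Proof.** The left side of (8) equals $\|\Delta z\|^2-2\lambda\Gamma+\lambda^2\|\Delta d\|^2$. For $z'=Sz$ we have $\|d'\|^2-\|d\|^2=-2\Gamma/\lambda+\|\Delta d\|^2$. In both identities, use $\|\Delta d\|^2\le2\Gamma/\bar\lambda$. □

Put $S_k=I-\lambda_kG$. As in [4], nonexpansiveness of the resolvents and Lipschitz continuity of $C$ show that Algorithm 1 satisfies

$$\|x_B^k-Xz^k\|+\|x_A^k-Yz^k\|\le K\varepsilon_k,\qquad z^{k+1}=S_kz^k+\eta^k,\qquad\|\eta^k\|\le K\lambda_k\varepsilon_k. \tag{10}$$

It is convenient to regard the starting point as one more error. Set $z^k=z^*$ and $\lambda_k=\lambda_0$ for $k<0$. Set $\eta^{-1}=z^0-z^*$, and $\eta^k=0$ for $k<-1$. The recursion in (10) then holds for every integer $k$.

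More generally, the *orbit driven by* $\{\xi^k\}_{k\ge-1}$ is defined by $w^{-1}=z^*$ and $w^{k+1}=S_kw^k+\xi^k$. By (8), orbits driven by $\{\xi^k\}$ and $\{\tilde\xi^k\}$ satisfy

$$\|w^n-\tilde w^n\|\le\sum_{k=-1}^{n-1}\|\xi^k-\tilde\xi^k\|. \tag{11}$$

For $-1\le k<n$, define the *age* of the $k$-th error at time $n$ by

$$a_{k,n}=1+\tau_n-\tau_{k+1}.$$

The next estimate is essentially due to Bravo, Cominetti and Pavez-Signé [8], who work in Banach spaces. We give a short Hilbert space proof.

**Lemma 3.** *The orbit driven by $\{\xi^k\}$ satisfies, for every $n\ge0$,*

$$\|Gw^n\|\le\frac2{\bar\lambda}\sum_{k=-1}^{n-1}\|\xi^k\|\,a_{k,n}^{-1/2}.$$

**Proof.** For $-1\le k\le j\le n$, let $w^{k,j}=S_{j-1}\cdots S_kw^k$, with $w^{k,k}=w^k$. Put $\omega_j=\nu_j$ for $j<n$ and $\omega_n=1$, and define

$$Q_k=\Big(\sum_{j=k}^n\omega_j\|Gw^{k,j}\|^2\Big/\sum_{j=k}^n\omega_j\Big)^{1/2}.$$

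Then $Q_{-1}=0$ and $Q_n=\|Gw^n\|$. Since $w^{k+1,k+1}-w^{k,k+1}=\xi^k$, summing (8) and using the Lipschitz constant $2/\bar\lambda\ge1$ at $j=n$ gives

$$\sum_{j=k+1}^n\omega_j\|Gw^{k+1,j}-Gw^{k,j}\|^2\le(2/\bar\lambda)^2\|\xi^k\|^2 .$$

By (9), $\|Gw^{k,j}\|$ is nonincreasing in $j$. Hence removing the index $j=k$ does not increase the weighted mean that defines $Q_k$. The remaining weights sum to $a_{k,n}$, so Minkowski's inequality yields

$$Q_{k+1}\le Q_k+(2/\bar\lambda)\|\xi^k\|a_{k,n}^{-1/2}.$$

Summing over $k$ proves the lemma. □

## 3. The Inexact Three-Operator Splitting Algorithm with Nonsummable Errors

We first treat the inclusion (1) and then the minimization problem (2). Define

$$W_n=\sum_{k=0}^{n-1}\frac{\lambda_k\varepsilon_k}{(1+\tau_n-\tau_{k+1})^{1/4}},\qquad \Theta_n=\frac{R}{(1+\tau_n)^{1/4}}+W_n+\varepsilon_n .$$

**Theorem 1.** *Let $A,B$ be maximally monotone, let $C$ be $\beta$-cocoercive, and let $x^*\in\operatorname{zer}(A+B+C)$. Run Algorithm 1 under (3) and (4). Then the following hold.*

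1. *$\|Cx_B^n-Cx^*\|\le K\Theta_n$ for all $n$.*
2. *If one of $A,B,C$ is strongly monotone, then $\|x_A^n-x^*\|+\|x_B^n-x^*\|\le K\Theta_n$ for all $n$. In particular, both sequences converge strongly to $x^*$ if $\varepsilon_n\to0$ and $W_n\to0$.*
3. *Suppose that $\varepsilon_k\to0$ and that, for nonnegative sequences with $\sum_k\alpha_k<\infty$ and $\rho_k\to0$,*

   $$\lambda_k\varepsilon_k\le\alpha_k+\rho_k\nu_k(1+\tau_{k+1})^{-3/4}. \tag{12}$$

   *(a) If $A$ or $B$ is uniformly monotone on every nonempty bounded subset of its domain, then $x_A^n\to x^*$ and $x_B^n\to x^*$ strongly.*

   *(b) If $A+B$ is maximally monotone, then every weak sequential cluster point of $\{x_B^n\}$ solves (1).*

**Proof.** (1) and (2). We join $z^n$ to $z^*$ by deleting the errors in dyadic groups according to their age. This type of decomposition is standard in real interpolation [14]. Fix $n$, and for $i\ge0$ put

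$$D_i=\sum_{\substack{-1\le k<n\\ 2^i\le a_{k,n}<2^{i+1}}}\|\eta^k\|,\qquad F_i=\sum_{j\ge i}2^{-j/2}D_j .$$

Let $p^i$ be the point at time $n$ of the orbit driven by those $\eta^k$ with $a_{k,n}\ge2^i$, the other errors being replaced by zero. Then $p^0=z^n$, and $p^i=z^*$ for large $i$. By (11) and Lemma 3,

$$\|p^i-p^{i+1}\|\le D_i,\qquad\|Gp^i\|+\|Gp^{i+1}\|\le KF_i .$$

Therefore

$$\sqrt{\Gamma(p^i,p^{i+1})}\le K\sqrt{D_iF_i}\le K\big(2^{-i/4}D_i+2^{i/4}F_i\big).$$

Exchanging the order of summation gives

$$\sum_i2^{i/4}F_i=\sum_j2^{-j/2}D_j\sum_{i\le j}2^{i/4}\le K\sum_j2^{-j/4}D_j .$$

It follows that

$$\sum_{i\ge0}\sqrt{\Gamma(p^i,p^{i+1})}\le K\sum_{k=-1}^{n-1}\|\eta^k\|a_{k,n}^{-1/4}\le K\Big(\frac R{(1+\tau_n)^{1/4}}+W_n\Big). \tag{13}$$

Apply (6) to each pair $(p^i,p^{i+1})$ and add. This bounds $\|CXz^n-Cx^*\|$ by the right side of (13), up to a constant. Under strong monotonicity, (7) gives the same bound for $\|Xz^n-x^*\|+\|Yz^n-x^*\|$. Together with (10), this proves (1) and (2).

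(3) Since $\nu_k\le1$, every $t\in[\tau_k,\tau_{k+1}]$ satisfies $1+\tau_{k+1}\ge t$ and $a_{k,n}\ge\tau_n-t$. Thus, for $0\le s\le1/2$ and $\tau_n>0$,

$$\sum_{k=0}^{n-1}\nu_k(1+\tau_{k+1})^{-3/4}a_{k,n}^{-s}\le\int_0^{\tau_n}t^{-3/4}(\tau_n-t)^{-s}\,dt\le K\tau_n^{1/4-s}. \tag{14}$$

Any fixed number of terms contributes only $O(\tau_n^{-s})$. Hence the sum becomes $o(\tau_n^{1/4-s})$ when the factors $\rho_k$ are inserted.

By (10) and (12), for $k\ge0$ we can write $\eta^k=\eta_1^k+\eta_2^k$ with

$$\|\eta_1^k\|\le K\alpha_k,\qquad \|\eta_2^k\|\le K\rho_k\nu_k(1+\tau_{k+1})^{-3/4}.$$

Fix $N\ge0$. Let $\{w^n\}$ be driven by $\eta^k$ for $k<N$ and by $\eta_2^k$ for $k\ge N$. From (11), Lemma 3 and (14) with $s=0$ and $s=1/2$, we get

$$\|w^n-z^n\|\le K\sum_{k\ge N}\alpha_k,\qquad\|w^n-z^*\|=o(\tau_n^{1/4}),\qquad\|Gw^n\|=o(\tau_n^{-1/4}). \tag{15}$$

In particular, $\Gamma(z^*,w^n)\to0$.

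(a) Suppose that $B$ is uniformly monotone on bounded sets. The sequence $\{Xw^n\}$ is not yet known to be bounded, so we argue along a segment. Let $r>0$, and let $\phi$ be a modulus for $B$ on $\{x\in\operatorname{dom}B:\|x-x^*\|\le r\}$.

If $\|Xw^n-x^*\|\ge r$, continuity of $X$ gives $\theta\in(0,1]$ such that $w=z^*+\theta(w^n-z^*)$ satisfies $\|Xw-x^*\|=r$. By (5) and monotonicity of $G$,

$$\gamma\phi(r)\le\Gamma(z^*,w)=\theta\langle Gw,w^n-z^*\rangle\le\theta\,\Gamma(z^*,w^n).$$

This is impossible for large $n$, so $Xw^n\to x^*$. If $A$ is uniformly monotone on bounded sets, the same argument gives $Yw^n\to x^*$. In either case both limits hold, because $Gw^n\to0$. By (10) and (15),

$$\limsup_n\big(\|x_A^n-x^*\|+\|x_B^n-x^*\|\big)\le K\sum_{k\ge N}\alpha_k .$$

Letting $N\to\infty$ proves (a).

(b) Let $x_B^{n_j}\rightharpoonup\bar x$. By (10) and (15), a subsequence of $\{Xw^{n_j}\}$ converges weakly to a point $\bar x_N$ with $\|\bar x_N-\bar x\|\le K\sum_{k\ge N}\alpha_k$. Take $q\in\operatorname{dom}A\cap\operatorname{dom}B$, $q_A\in\gamma Aq$ and $q_B\in\gamma Bq$, and put $q^*=q_A+q_B+\gamma Cq$. For the quantities associated with $w^n$, adding the three monotonicity inequalities gives

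$$0\le\langle x-q,d-q^*\rangle-\langle d,v-q_A\rangle. \tag{16}$$

Since $v$ is a Lipschitz function of $w^n$, the last term tends to zero by (15). Thus $\langle\bar x_N-q,-q^*\rangle\ge0$. The operator $A+B+C$ is maximally monotone, since $C$ is monotone, continuous and everywhere defined. Hence $\bar x_N$ belongs to the closed set $\operatorname{zer}(A+B+C)$, and so does $\bar x=\lim_N\bar x_N$. □

For error-free splitting algorithms, last-iterate bounds with exponent $1/4$ go back to Davis and Yin [1,15]. Theorem 1 shows that the contributions of the individual errors decay with the same exponent and add up as they would in a linear system.

We next show that the condition $W_n\to0$ cannot be weakened. The use of a shift operator and sums of Bernoulli variables is borrowed from the analysis of Krasnosel'skiĭ–Mann iterations in [16].

**Theorem 2.** *Let $H=\ell^2$, let the parameters satisfy (4), and suppose that $\sup_k\lambda_k<\bar\lambda$. There exist maximally monotone $A,B$ and a $\beta$-cocoercive $C$, all three strongly monotone and with $\operatorname{zer}(A+B+C)=\{0\}$, that have the following property. Whenever $\limsup_nW_n>0$, there are errors satisfying (3), with $e_B^k=e_C^k=0$, such that for $z^0=0$ neither $\{x_B^n\}$ nor $\{Cx_B^n\}$ converges weakly to $0$.*

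**Proof.** Let $U(z_0,z_1,\dots)=(z_1,z_2,\dots)$ and $P(z_0,z_1,\dots)=(z_0,0,\dots)$. Put $\kappa=\min\{1,\gamma/\beta\}$ and define

$$J_{\gamma A}=\tfrac14(I-U),\qquad J_{\gamma B}=\tfrac19P,\qquad C=\tfrac\kappa\gamma I .$$

Because $(I-U)/2$ and $P$ are firmly nonexpansive, each of the two linear maps $L=J_{\gamma A},J_{\gamma B}$ satisfies $\langle Lz,z-Lz\rangle\ge\|Lz\|^2$. They are therefore resolvents of maximally monotone, strongly monotone operators. The operator $C$ is $\beta$-cocoercive and strongly monotone, and $0$ is the unique solution.

Since $UP=0$, we have $G=\frac14(I-U)+\delta P$ with $\delta=(2+\kappa)/36\le1/12$. Hence

$$S_j=\Big(1-\frac{\lambda_j}4\Big)I+\frac{\lambda_j}4U-\lambda_j\delta P,$$

and this matrix has nonnegative entries. For $0\le k<n$, let $p=p^{k,n}$ be row $0$ of $S_{n-1}\cdots S_{k+1}$. This row is finitely supported. We bound its norm from below, writing $\Lambda=\sum_{j=k+1}^{n-1}\lambda_j$.

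Each matrix $S_j$ fixes the bounded sequence $((1+4\delta)^{-1},1,1,\dots)$. Pairing $p$ with this sequence gives

$$\sum_ip_i\ge(1+4\delta)^{-1}\ge\tfrac34 .$$

Moreover, $0\le p\le q$ entrywise, where $q$ is the corresponding row for $\delta=0$. The row $q$ is the law of a sum of independent Bernoulli variables with parameters $\lambda_j/4$, so its variance is at most $\Lambda/4$. By Chebyshev's inequality, $q$ has mass at most $1/4$ at distance greater than $\sqrt\Lambda$ from its mean. Thus $p$ has mass at least $1/2$ on a set of at most $1+2\sqrt\Lambda$ indices. By the Cauchy–Schwarz inequality,

$$\|p^{k,n}\|\ge\tfrac12(1+2\sqrt\Lambda)^{-1/2}\ge\kappa_0\,a_{k,n}^{-1/4}.$$

Here $\kappa_0>0$ is independent of $k$ and $n$, because $(\bar\lambda-\sup_j\lambda_j)\Lambda\le a_{k,n}$.

Fix $0<\rho<\limsup_nW_n$. Each fixed term of $W_n$ tends to zero, so we can choose $0=n_0<n_1<\cdots$ with

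$$\sum_{k=n_{j-1}}^{n_j-1}\lambda_k\varepsilon_k\,a_{k,n_j}^{-1/4}\ge\rho\qquad(j\ge1).$$

For $n_{j-1}\le k<n_j$, set $e_A^k=\varepsilon_kp^{k,n_j}/\|p^{k,n_j}\|$. All these vectors have nonnegative entries. Consequently,

$$z_0^{n_j}=\sum_{k=0}^{n_j-1}\lambda_k\langle p^{k,n_j},e_A^k\rangle\ge\kappa_0\rho .$$

Since $x_B^n=Pz^n/9$, the assertion follows. □

For subdifferentials, larger errors are tolerated. In Lemma 4 and Theorem 3(1) we make the following assumption, and $K$ may also depend on $\lambda_{\min}$ and $\lambda_{\max}$.

**(S)** $A=\partial g$, $B=\partial h$ and $C=\nabla f$ are as in (2), one of $f,g,h$ is $\mu$-strongly convex, and $0<\lambda_{\min}\le\lambda_k\le\lambda_{\max}<\bar\lambda$.

By the Baillon–Haddad theorem, $C$ is then $\beta$-cocoercive. The energy constructed below is a modification of the negative of the Davis–Yin envelope of Liu and Yin [17].

**Lemma 4.** *Under (S), there is a function $E:H\to[0,\infty)$ with $E(z^*)=0$ that has the following properties.*

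1. *$\|Xz-x^*\|^2+\|Yz-x^*\|^2\le KE(z)$ for all $z$.*
2. *For all $z,z'\in H$, all integers $k$ and all $m\ge1$,*

$$E(S_{k+m-1}\cdots S_kz')\le E(z)+\frac Km\|z'-z\|^2 .$$

**Proof.** Define

$$\begin{aligned}\Phi(z)={}&\big[\gamma h(x^*)-\gamma h(x)+\langle u,x-x^*\rangle\big]+\big[\gamma g(x^*)-\gamma g(y)+\langle v,y-x^*\rangle\big]\\&+\big[\gamma f(x^*)-\gamma f(x)+\langle c,x-x^*\rangle\big].\end{aligned}$$

Put $\Psi(z)=\Phi(z)-\langle x-x^*,d\rangle$ and $E(z)=\Psi(z)+M\|d\|^2$, where $M$ is a large constant. Clearly $E(z^*)=0$.

Each bracket is nonnegative, and the bracket of the strongly convex function is at least $\frac{\gamma\mu}2\|x-x^*\|^2$ or $\frac{\gamma\mu}2\|y-x^*\|^2$. Since $x-y=d$, Young's inequality gives (1) for sufficiently large $M$.

To prove (2), we first compare arbitrary points $z,z'$. The inequality $\gamma h(x)-\gamma h(x')\le\langle u,x-x'\rangle$ shows that the first bracket increases by at most $\langle x'-x^*,\Delta u\rangle$. Treating the other two brackets in the same way gives

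$$\Delta\Phi\le\langle x'-x^*,\Delta u+\Delta c\rangle+\langle y'-x^*,\Delta v\rangle=\langle x'-x^*,\Delta d\rangle-\langle d',\Delta v\rangle .$$

Now $\Delta v=\Delta d+\Delta x-\Delta c-\Delta z$ and $\langle d',\Delta z\rangle=\langle d,\Delta z\rangle+\Gamma$. By (6) and (7),

$$\Delta\Psi\le-\langle d,\Delta x\rangle-\langle d',\Delta v\rangle\le\langle d,\Delta z\rangle+K_0\big(\Gamma+\|d\|\sqrt\Gamma\big),$$

where $K_0$ does not depend on $M$.

This inequality has two consequences. First, take $z'=S_jz$. By (9),

$$\Delta E\le-\lambda_{\min}\|d\|^2+K_0\|d\|\sqrt\Gamma+\Big[K_0-M\Big(\frac2{\lambda_{\max}}-\frac2{\bar\lambda}\Big)\Big]\Gamma .$$

We may therefore fix $M$ so large that (1) holds and

$$E(S_jz)\le E(z)-\tfrac12\lambda_{\min}\|Gz\|^2. \tag{E1}$$

Second, for arbitrary $z,z'$, (6) gives $\|d'\|^2-\|d\|^2\le K(\Gamma+\|d\|\sqrt\Gamma)$ and $\sqrt\Gamma\le K\|\Delta z\|$. Hence

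$$E(z')\le E(z)+K\big(\Gamma(z,z')+\|Gz\|\,\|z'-z\|\big). \tag{E2}$$

Now put $r=\|z'-z\|$. For $0\le j\le m$, let $w_j$ and $w_j'$ be the images of $z$ and $z'$ under $S_{k+j-1}\cdots S_k$. By (8), $\|w_j'-w_j\|\le r$ and $\sum_{j=0}^m\Gamma(w_j,w_j')\le Kr^2$. So some integer $j\in[m/2,m]$ satisfies $\Gamma(w_j,w_j')\le Kr^2/m$.

The residuals along $\{w_j\}$ are nonincreasing by (9), so (E1) gives $E(w_j)\le E(z)-\frac14\lambda_{\min}m\|Gw_j\|^2$. Using (E1) along $\{w'_j\}$ and then (E2), we obtain

$$E(w_m')\le E(w_j')\le E(z)-\tfrac14\lambda_{\min}m\|Gw_j\|^2+Kr\|Gw_j\|+\frac{Kr^2}m .$$

The two middle terms sum to at most $Kr^2/m$, which proves (2). □

Define

$$V_n=\sum_{i\ge0}2^{-i}\Bigg(\sum_{\substack{k\ge0\\2^i\le n-k<2^{i+1}}}\varepsilon_k\Bigg)^2. \tag{17}$$

For each $n$, $\sqrt{V_n}$ is a seminorm of the sequence $\{\varepsilon_k\}$. It tends to zero as $n\to\infty$ for every finitely supported sequence.

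**Theorem 3.** *Let $0<\gamma<4\beta$ and $0<\lambda_{\min}\le\lambda_k\le\lambda_{\max}<\bar\lambda$.*

1. *If (S) and (3) hold and $x^*\in\operatorname{zer}(\partial g+\partial h+\nabla f)$, then*

$$\|x_A^n-x^*\|^2+\|x_B^n-x^*\|^2\le K\Big(\frac{R^2}{n+1}+V_n+\varepsilon_n^2\Big).$$

2. *There is a problem in $\ell^2$ satisfying (S), with $f=0$ and $x^*=0$, that has the following property. Whenever $\varepsilon_k\to0$ and $\limsup_nV_n>0$, there are errors satisfying (3) such that $\limsup_n\|x_B^n\|>0$ for $z^0=0$.*

**Proof.** (1) Fix $n$. For $i\ge0$, put

$$t_i=n+1-2^i,\qquad D_i=\sum_{t_{i+1}\le k<t_i}\|\eta^k\|.$$

The indices in this sum are those with $2^i\le n-k<2^{i+1}$. For $i\ge1$, let $q^i=S_{t_{i-1}-1}\cdots S_{t_i}z^{t_i}$, the result of $2^{i-1}$ exact steps from $z^{t_i}$. Nonexpansiveness gives $\|z^{t_i}-q^{i+1}\|\le D_i$ for all $i\ge0$. Lemma 4(2), with $z=q^{i+1}$ and $z'=z^{t_i}$, yields

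$$E(q^i)\le E(q^{i+1})+K2^{-i}D_i^2\qquad(i\ge1).$$

For large $i$ we have $q^i=z^*$. Hence $E(q^1)\le K\sum_{i\ge1}2^{-i}D_i^2$. Since $\|z^n-q^1\|\le D_0$, Lemma 4(1) and the Lipschitz continuity of $X$ and $Y$ give

$$\|Xz^n-x^*\|^2+\|Yz^n-x^*\|^2\le K\sum_{i\ge0}2^{-i}D_i^2 .$$

The group containing $k=-1$ has $2^{-i}<2/(n+1)$. The assertion now follows from (10).

(2) Write $\ell^2$ as an orthogonal sum of planes with coordinates $(a_i,b_i)$, $i\ge1$. Choose acute angles $\theta_i$ with $\sin^2\theta_i=2^{-i-3}$. Let $h$ be $\|\cdot\|^2/(2\gamma)$ plus the indicator function of $\{b_i=0\text{ for all }i\}$. Let $g$ be the indicator function of the closed subspace whose $i$-th component is spanned by $(\cos\theta_i,-\sin\theta_i)$. Take $f=0$.

In the $i$-th plane, $X(a,b)=(a/2,0)$ and $Y(a,b)=b\sin\theta_i\,(\cos\theta_i,-\sin\theta_i)$. Thus

$$S_k(a,b)=\Big(\big(1-\tfrac{\lambda_k}2\big)a+\lambda_k\sin\theta_i\cos\theta_i\,b,\ \ (1-\lambda_k\sin^2\theta_i)\,b\Big),$$

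and all coefficients are nonnegative.

Fix $0<\rho<\limsup_nV_n$. Finitely many initial tolerances contribute $o(1)$ to $\sqrt{V_n}$, and the term $i=0$ of $V_n$ is $\varepsilon_{n-1}^2\to0$. We can therefore choose $0=n_0<n_1<\cdots$ such that

$$\sum_{i\ge1}2^{-i}\Big(\sum_{k\in I_{ij}}\varepsilon_k\Big)^2\ge\rho,\qquad I_{ij}=\{k\ge n_{j-1}:2^i\le n_j-k<2^{i+1}\}.$$

For $k\in I_{ij}$, let $e_A^k$ be $\varepsilon_k$ times the unit vector of the coordinate $b_i$. Set all other errors equal to zero. Every coordinate of every $z^k$ is then nonnegative. Since $(1-2\sin^2\theta_i)^{2^{i+1}}\ge1/2$, we get

$$b_i^{n_j-1}\ge\frac{\lambda_{\min}}2\sum_{k\in I_{ij}}\varepsilon_k,\qquad a_i^{n_j}\ge\lambda_{\min}\sin\theta_i\cos\theta_i\;b_i^{n_j-1}.$$

Using $\cos^2\theta_i\ge1/2$, we conclude that

$$\|x_B^{n_j}\|^2=\tfrac14\sum_i(a_i^{n_j})^2\ge2^{-8}\lambda_{\min}^4\,\rho\qquad(j\ge1).\qquad\square$$

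For fixed $\beta$, $\gamma$ and $\{\lambda_k\}$, call a nonnegative sequence $\{\varepsilon_k\}$ *safe* for a class of solvable problems if $\{x_A^n\}$ and $\{x_B^n\}$ always converge strongly to the solution. This is required for every problem of the class in every real Hilbert space, every $z^0$, and all errors satisfying (3).

**Corollary 1.** *Let $0<\gamma<4\beta$, let $\{\lambda_k\}$ lie in a compact subinterval of $(0,\bar\lambda)$, and let $1\le p<\infty$.*

1. *For problems in which one of $A,B,C$ is strongly monotone, $\{\varepsilon_k\}$ is safe if and only if*

   $$\sum_{k=0}^{n-1}\frac{\varepsilon_k}{(n-k)^{1/4}}\to0. \tag{18}$$

   *All nonnegative sequences in $\ell^p$ are safe if and only if $p<4/3$.*
2. *For problems in which $A$ or $B$ is uniformly monotone on bounded sets, every sum of a nonnegative summable sequence and a nonnegative $o(k^{-3/4})$ sequence is safe. For this class and for the class in (1), a nonincreasing sequence is safe if and only if it is $o(k^{-3/4})$.*
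3. *For problems satisfying (S), $\{\varepsilon_k\}$ is safe if and only if $V_n\to0$. All nonnegative sequences in $\ell^p$ are safe if and only if $p\le2$. A nonincreasing sequence is safe if and only if it is $o(k^{-1/2})$.*

**Proof.** Here $a_{k,n}$ lies between two positive multiples of $n-k$. Thus (18) is equivalent to $W_n\to0$, and it implies $\varepsilon_n\to0$. The first equivalence in (1) follows from Theorems 1(2) and 2.

If $p<4/3$, the sequence $\{m^{-1/4}\}$ belongs to the dual of $\ell^p$. The linear functionals in (18) are then uniformly bounded on $\ell^p$. They tend to zero on finitely supported sequences, hence on all of $\ell^p$. On $\ell^{4/3}$ their norms equal $(\sum_{m\le n}1/m)^{1/4}$, which is unbounded. The uniform boundedness principle gives a sequence in $\ell^{4/3}$ whose absolute values violate (18). This completes (1).

The sufficiency claims in (2) follow from Theorem 1(3a) and from (14) with $s=1/4$. For a nonincreasing sequence, the sum in (18) is at least $n^{3/4}\varepsilon_n$. Theorem 2 therefore gives necessity for both classes.

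For (3), $V_n\to0$ implies $\varepsilon_n\to0$, so Theorem 3(1) gives sufficiency. If $g=h$ is the indicator function of $\{0\}$ and $f=0$, then $x_A^k=e_A^k$. Safety thus forces $\varepsilon_k\to0$, and Theorem 3(2) gives necessity.

The Cauchy–Schwarz inequality gives $V_n\le\sum_k\varepsilon_k^2$, so $V_n\to0$ on $\ell^2$ by density. Also,

$$\sqrt{V_n}\le\sqrt2\sum_{k<n}\varepsilon_k(n-k)^{-1/2}.$$

This tends to zero when $\varepsilon_k=o(k^{-1/2})$, because $\sum_{k<n}(k+1)^{-1/2}(n-k)^{-1/2}$ is bounded. For a nonincreasing sequence, the term with $2^{i+1}\le n+1<2^{i+2}$ gives $V_n\ge n\varepsilon_n^2/4$. In particular, $\{(k+1)^{-1/2}\}$ is not safe, although it belongs to $\ell^p$ for every $p>2$. □

With $C=0$ and $e_C^k=0$, Algorithm 1 becomes the inexact Douglas–Rachford algorithm. Since $\beta$ can then be taken arbitrarily large, Corollary 1 gives the following result.

**Corollary 2.** *Let $A,B$ be maximally monotone with $x^*\in\operatorname{zer}(A+B)$. Let $\gamma>0$, and let $\{\lambda_k\}$ lie in a compact subinterval of $(0,2)$. The sequences $\{x_A^n\}$ and $\{x_B^n\}$ of the inexact Douglas–Rachford algorithm converge strongly to $x^*$ in each of the following cases:*

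1. *$A$ or $B$ is strongly monotone, and (18) holds;*
2. *$A$ or $B$ is uniformly monotone on bounded sets, and $\varepsilon_k$ is a summable term plus $o(k^{-3/4})$;*
3. *$A=\partial g$ and $B=\partial h$ with $g$ or $h$ strongly convex, and $V_n\to0$. This includes all square-summable errors.*

**Remark 1.** In parts (7a) and (7b) of [4, Theorem 1], the parameters satisfy $\gamma<2\beta\epsilon$ and $0<\underline\lambda\le\lambda_k<2-\epsilon$ for some $\epsilon\in(0,1)$, and the errors are summable. Then (4) holds, and (12) holds with $\rho_k=0$. Those two statements are therefore special cases of Theorem 1(3a). Theorem 1(1) extends the limit $Cx_B^k\to Cx^*$ obtained from their part (4). We make no claim about the series in that part.

**Remark 2.** The weak convergence statements (3), (5) and (6) of [4, Theorem 1], and its demiregular case (7c), cannot be extended to larger norm bounds. Take $H=\mathbb R$, $A=B=C=0$, $e_A^k=\varepsilon_k$ and $e_B^k=e_C^k=0$. Then $x_B^n=z^n\to\infty$ whenever $\sum_k\lambda_k\varepsilon_k=\infty$.

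With the same errors, let $A=B$ instead be the normal cone operator of $\{0\}$, which is strongly monotone. Again $z^n\to\infty$, while $x_B^n=0$. Thus the governing sequence can be unbounded under the hypotheses of our convergence theorems.

## 4. Conclusions

For $\gamma<4\beta$ and relaxation parameters in a compact subinterval of $(0,2-\gamma/(2\beta))$, we characterized the error bounds that guarantee strong convergence of the resolvent outputs for two classes of solvable problems. These are monotone inclusions with one strongly monotone operator, and convex minimization problems with one strongly convex term. For nonincreasing bounds, the conditions are $\varepsilon_k=o(k^{-3/4})$ and $\varepsilon_k=o(k^{-1/2})$, respectively. The first is also exact among nonincreasing bounds when $A$ or $B$ is uniformly monotone on bounded sets.

Two questions are not settled here. One is the exact condition for arbitrary bounds under uniform monotonicity alone. The other is whether larger errors are tolerated in a fixed finite dimension.
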